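\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Distributed Estimation of Sparse Inverse Covariances\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of agents often need to learn the dependencies in a data stream of which each agent measures only a part. For Gaussian data, the existing guarantee, due to Yao and Sundaram, assumes that the iterates stay well conditioned and that every pair of variables is observed by some agent, and it gives asymptotic convergence to a biased limit. We propose an algorithm in which agents forward intervals for the covariance entries and take Peaceman--Rachford steps. Its error bound needs no assumption on the iterates and is linear, rather than quadratic, in the condition number. With one communication round and one optimization step per sample, every agent estimates the true $p\times p$ inverse covariance, having $s$ nonzero entries, with squared error $O(s(\log p+\log\log t)/t)$ uniformly over the time $t$. The bound applies when $t\ll p$, requires only the conditionally dependent pairs to be observed, and uses no incoherence condition. Apart from the $\log\log t$ term, it matches the centralized minimax lower bound. In symmetrized Kullback--Leibler loss, the rate is attained with any step size and no knowledge of the spectrum.
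\end{abstract}

\section{INTRODUCTION}

In sensor, traffic and biomedical networks, measurements arrive continually and are spread over many devices. When the measurements are jointly Gaussian, their conditional dependencies are the nonzero entries of the inverse covariance matrix. Each device should therefore maintain an accurate estimate of this matrix while talking only to its neighbors and doing a fixed amount of work per sample.

The standard batch estimator is the graphical lasso \cite{yuan,friedman}, for which fast solvers are available \cite{scheinberg,dalal}. With $t$ samples, $p$ variables and $s$ nonzero entries, its squared error is known to be of order $s\log p/t$ when $t\gtrsim s\log p$ \cite{rothman,jankova}. For smaller $t$, the standard analyses impose incoherence \cite{ravikumar} or add a constraint that encodes a known bound on the unknown matrix \cite{loh15,loh17}. Column-wise estimators also attain optimal rates from a complete batch \cite{cai}. Unobserved pairs of variables are treated centrally in \cite{vinci}, in a setting similar to that of \cite{ravikumar}. The distributed methods of \cite{arroyo,xia} divide a batch of complete samples among the agents, and \cite{meng} takes the graph as known.

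The closest work is that of Yao and Sundaram \cite{ys}, who posed the streaming problem with variables divided among the agents. Their algorithm DGAMA builds on \cite{dalal,ogama}. Assume that all its iterates have spectra in a fixed interval $[a,b]\subset(0,\infty)$, that every pair of variables is observed, and that there are enough communication rounds per sample. They prove that, after an unspecified random time, each agent is then within $O(p\,t^{-1/2+\Delta})$ of the penalized population solution, for any $\Delta>0$.

In this paper, we give an algorithm for the same model with the following stronger guarantees.
\begin{itemize}
\item The main error bound of \cite{ys} holds with no assumption on the iterates, and its contraction factor improves from at best $\frac{b^2-a^2}{b^2+a^2}$ to $\frac{b-a}{b+a}$ (Theorem~\ref{thm:cal}). For DGAMA, the assumption can fail with positive probability whatever the penalty and step size (Sec.~\ref{sec:examples}).
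\item For every penalty, step size and number of rounds, each agent tracks the centralized graphical lasso to within $O(\log t/t)$. The exact order of almost sure convergence is $\sqrt{\log\log t/t}$ (Theorem~\ref{thm:fixed}).
\item With shrinking penalties, each agent estimates the true matrix at the minimax rate, from an explicit time that is logarithmic in $p$. Only the edges of the unknown graph need to be observed (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\end{itemize}
The main new tool is a dimension-free energy inequality (Theorem~\ref{thm:step}). It also gives a bound for the unconstrained batch graphical lasso that is, to our knowledge, new, under a condition that is sharp up to a constant (Corollary~\ref{cor:batch}).

\section{PROBLEM FORMULATION}

Let $X_1,X_2,\ldots\in\mathbb{R}^p$ be independent samples from $\mathcal{N}(0,S^*)$, where $S^*\succ0$, and let $S_t=\frac1t\sum_{u\le t}X_uX_u^T$. The unknowns are $\Omega^*=(S^*)^{-1}$ and the edge set $\mathcal{E}=\{(l,m):l\ne m,\ \Omega^*(l,m)\ne0\}$. Let $s$ be the number of nonzero entries of $\Omega^*$ and $d$ the largest number in one row. Both include the diagonal, so $p\le s\le pd$. Put $\sigma^2=\max_lS^*(l,l)$.

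We use the network model of \cite{ys}. The agents $1,\ldots,n$ form a connected undirected graph of diameter $D$. Each agent measures some coordinates of $X_t$ and passes these measurements to its neighbors only. Let $V_i\subseteq\{1,\ldots,p\}$ be the coordinates measured by agent $i$ or by a neighbor. The \emph{observable pairs} are $\mathcal{O}=\bigcup_iV_i\times V_i$. Between samples, the agents perform $W\ge1$ communication rounds and $K\ge1$ optimization iterations.

For symmetric matrices, $\langle A,A'\rangle=\tr(AA')$. We write $\|A\|_F$ and $\|A\|_2$ for the Frobenius and spectral norms, $\|A\|_\infty$ for the largest absolute row sum, and $|A|_1$, $|A|_\infty$ for the entrywise norms. Besides the Frobenius error, we use the loss
\[
J(\Omega,\Omega')=\tr(\Omega^{-1}\Omega')+\tr(\Omega'^{-1}\Omega)-2p,
\]
which is twice the sum of the two Kullback--Leibler divergences between the corresponding Gaussians. This loss was used for sign-constrained estimators in \cite{soloff,pavez}. Our goal is for every agent to estimate $\Omega^*$ at each time as accurately, up to constants, as a center holding all the data.

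\section{Background}

Let $S\succeq0$ and $\lambda>0$, or $S\succ0$ and $\lambda\ge0$. The graphical lasso $\Omega_\lambda(S)$ is the unique minimizer over $\Omega\succ0$ of
\begin{equation}\label{eq:gl}
-\log\det\Omega+\tr(S\Omega)+\lambda|\Omega|_1 .
\end{equation}
Its inverse $\Gamma_\lambda(S)$ is the dual solution.

A \emph{box} $B$ is the set of symmetric matrices whose entries lie in given nonempty closed intervals $B(l,m)=B(m,l)$, which may be unbounded. The projection $\Pi_B$ acts entrywise. We write $[S\pm\lambda]$ for the box with center $S$ and radii $\lambda$. For $\Gamma=\Gamma_\lambda(S)$, the optimality condition $\Gamma-S\in\lambda\,\partial|\cdot|_1(\Gamma^{-1})$ says that, for every $\zeta>0$,
\begin{equation}\label{eq:fix}
\Gamma=\Pi_{[S\pm\lambda]}(\Gamma+\zeta\Gamma^{-1}).
\end{equation}
The method of \cite{dalal} iterates this map. In DGAMA, agent $i$ applies it $K$ times per sample, with a local estimate $S_{i,t}$ in place of $S$. Suppose that $\Gamma_\lambda(S^*)$ and all iterates have spectra in $[a,b]$. Then \cite[Thm.~1]{ys} bounds the error $e_{i,t}=\|\Gamma_{i,t}-\Gamma_\lambda(S^*)\|_F$ by
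\begin{equation}\label{eq:form}
e_{i,t}\le\beta^{K(t-t_0)}e_{i,t_0}+2\sum_{k=0}^{K-1}\beta^k\!\!\sum_{u=t_0+1}^{t}\!\!\beta^{K(t-u)}r_{i,u},
\end{equation}
where $r_{i,u}=\|S_{i,u}-S^*\|_F$ and
\[
\beta=\max\Big\{\Big|1-\frac{\zeta}{a^2}\Big|,\Big|1-\frac{\zeta}{b^2}\Big|\Big\}\ge\frac{b^2-a^2}{b^2+a^2}.
\]

The entries of $S_{i,t}$ have different ages, so the local box may contain no positive definite matrix. We therefore use Peaceman--Rachford splitting \cite{lions}, which is defined for every box. A related splitting was applied to \eqref{eq:gl} in \cite{scheinberg}. Let $f(z)=\sqrt{z^2+4\zeta}$ act on symmetric matrices through their eigenvalues. To a symmetric matrix $Z$, called the \emph{state}, associate
\begin{equation}\label{eq:state}
\Gamma=\frac{f(Z)+Z}{2},\qquad\Omega=\frac{f(Z)-Z}{2\zeta}.
\end{equation}
Then $\Gamma\succ0$, $\Omega=\Gamma^{-1}$, $Z=\Gamma-\zeta\Omega$ and $f(Z)=\Gamma+\zeta\Omega$. Every $\Gamma\succ0$ has exactly one state. Our iteration is
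\begin{equation}\label{eq:pr}
Z^+=\mathcal{P}_\rho\big(2\Pi_B(f(Z))-f(Z)\big),
\end{equation}
where $\mathcal{P}_\rho$ clips the eigenvalues to $[-\rho,\rho]$. One eigendecomposition per iteration yields $Z^+$ and $f(Z^+)$. By \eqref{eq:fix}, the state of $\Gamma_\lambda(S)$ is a fixed point of \eqref{eq:pr} when $B=[S\pm\lambda]$ and $\rho=\infty$.

\section{Communication Protocol and Distributed Algorithm}

This section states our assumptions, followed by the communication protocol (Algorithm~\ref{alg:com}) and the complete method (Algorithm~\ref{alg:main}).

\begin{assumption}
The agents share a clock, a labeling of the $p$ variables and the design parameters. Agent $i$ knows its neighbors and $V_i$.
\end{assumption}

\begin{definition}
The network is \emph{jointly observable} if $\mathcal{O}$ contains all pairs. It is \emph{edge observable} if $\mathcal{O}$ contains every pair $(l,m)$ with $\Omega^*(l,m)\ne0$.
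\end{definition}

Joint observability is the hypothesis of \cite{ys}. Edge observability is the weaker condition under which maximum determinant completion recovers $S^*$ from its entries on $\mathcal{O}$ \cite{dempster}, \cite[Thm.~2.1]{vinci}. The agents need not know $\mathcal{O}$, $D$, $s$ or $d$.

An agent with $l,m\in V_i$ updates $S_t(l,m)$ recursively and forms the closed interval $I_t(l,m)$ with center $S_t(l,m)$ and radius $\Lambda_t(l,m)$. We set $I_0(l,m)=\mathbb{R}$. There are two choices of radii. \emph{Fixed radii} are $\Lambda_t(l,m)=\lambda\ge0$. For \emph{shrinking radii}, choose $\delta\in(0,1)$, put
\[
\ell_t=\log\frac{4p^2(\log_22t)^2}{\delta},\qquad\epsilon_t=4\sqrt{\ell_t/t},
\]
and let $\Lambda_t(l,m)=2\epsilon_t\sqrt{S_t(l,l)S_t(m,m)}$ if $\epsilon_t\le\frac12$. If $\epsilon_t>\frac12$, let $I_t(l,m)=\mathbb{R}$.

For each pair, each agent stores a \emph{record} consisting of a time stamp and an interval, initially $(0,\mathbb{R})$. A message thus has at most three numbers per pair, compared with one in \cite{ys}.

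\begin{algorithm}
Exchange the time-$t$ measurements with the neighbors\\
Store $(t,I_t(l,m))$ for all $(l,m)\in V_i\times V_i$\\
\For{$w=1:W$}{
Exchange all records with the neighbors\\
For each pair, keep the newest stored or received record}
\Return the box $B_{i,t}$ of stored intervals
\caption{Communication for agent $i$ at time $t$}
\label{alg:com}
\end{algorithm}

\begin{algorithm}
Initialize $Z_{i,0}=0$\\
\For{$t=1,2,\ldots$}{
Obtain $B_{i,t}$ from Algorithm~\ref{alg:com}; set $Z_{i,t}^0=Z_{i,t-1}$\\
\For{$k=1:K$}{
Compute $Z_{i,t}^k$ from $Z_{i,t}^{k-1}$ by \eqref{eq:pr}, with $B=B_{i,t}$ and $\rho=\rho_t$}
Set $Z_{i,t}=Z_{i,t}^K$; output $\Gamma_{i,t}$ and $\Omega_{i,t}$ by \eqref{eq:state}}
\caption{Distributed graphical Peaceman--Rachford algorithm for agent $i$}
\label{alg:main}
\end{algorithm}

There are two modes of operation. The \emph{calibrated mode} takes numbers $0<a<b$, meant to bound the spectrum of the target covariance, and sets $\zeta=ab$ and $\rho_t=b-a$. The \emph{universal mode} takes any $\zeta>0$ and sets $\rho_t=\sqrt{\zeta t}$. In the universal mode, the agent also reports, for $t\ge2$,
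\[
\bar\Omega_{i,t}=\frac1{K(t-t')}\sum_{u=t'+1}^t\sum_{k=0}^{K-1}\Omega_{i,u}^k,
\]
where $t'$ is the power of two in $(t/4,t/2]$ and $\Omega_{i,u}^k$ corresponds to $Z_{i,u}^k$. This needs only a running sum and its values at the last two powers of two.

\section{Convergence Analysis}

We first give deterministic error bounds, then control the intervals, and finally combine the two. All proofs are in the Appendix.

\subsection{Error Bounds of Primal and Dual Variables}

Fix any \emph{reference} $\Gamma^\circ$ with $0\prec aI\preceq\Gamma^\circ\preceq bI$. Let $\Omega^\circ$ be its inverse and $Z^\circ$ its state. Define
\begin{equation}\label{eq:mu}
\mu=\min\{a,\zeta/b\},\quad\nu=\max\{b,\zeta/a\},\quad\kappa=\nu/\mu,
\end{equation}
so that $\mu\nu=\zeta$. When $\zeta=ab$, these equal $a$, $b$ and $b/a$. We measure the error of a state by $e=\|Z-Z^\circ\|_F$. Since $\langle\Gamma-\Gamma^\circ,\Omega-\Omega^\circ\rangle=-J(\Omega,\Omega^\circ)$,
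\begin{equation}\label{eq:e}
e^2=\|\Gamma-\Gamma^\circ\|_F^2+\zeta^2\|\Omega-\Omega^\circ\|_F^2+2\zeta J(\Omega,\Omega^\circ).
\end{equation}
Thus $e$ controls both the primal and the dual error. The \emph{residual} of the reference in a box $B$ is
\[
U=\Pi_B(\Gamma^\circ+\zeta\Omega^\circ)-\Gamma^\circ,\qquad r=\|U\|_F.
\]

\begin{theorem}\label{thm:cal}
Run the calibrated mode on any data, with any $K,W\ge1$. Then all $\Gamma_{i,t}$ have spectra in $[a,b]$. For every reference with spectrum in $[a,b]$, every agent $i$ and all $t\ge t_0\ge0$, inequality \eqref{eq:form} holds with
\[
\beta=\frac{b-a}{b+a},\qquad e_{i,t}=\|Z_{i,t}-Z^\circ\|_F,
\]
and with $r_{i,u}$ the norm of the residual in $B_{i,u}$.
\end{theorem}

This $\beta$ is the known Peaceman--Rachford factor for a smooth, strongly convex function of condition number $\kappa^2$ \cite{giselsson}. The eigenvalue clipping makes it valid here for arbitrary boxes. The steady-state gain $2/(1-\beta)$ equals $\kappa+1$, compared with at least $\kappa^2+1$ in \cite{ys}.

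The next result holds for any step size and assumes nothing about the current state.

\begin{theorem}\label{thm:step}
Let $\zeta>0$ and $\nu-\mu\le\rho\le\infty$. Take any state $Z$ and any box $B$, define $Z^+$ by \eqref{eq:pr}, and put $e_+=\|Z^+-Z^\circ\|_F$. Then
\begin{align}
e_+&\le\Big(1-\frac{2\mu}{\mu+\nu+\|Z\|_2}\Big)e+2r\label{eq:c1}\\
&\le\Big(1-\frac{2\mu}{2\nu+e}\Big)e+2r.\label{eq:c2}
\end{align}
If moreover $\|U\|_\infty\le\mu/4$, then
\begin{equation}\label{eq:energy}
e_+^2\le e^2-2\zeta J(\Omega,\Omega^\circ)+36\kappa r^2.
\end{equation}
\end{theorem}

Inequality \eqref{eq:c2} guarantees progress only when $r<\mu$, which in our application requires $t\gtrsim s\log p$. The energy inequality \eqref{eq:energy} asks only that each \emph{row} of $U$ be small, and this is what allows $t\ll p$. We now bound the residual for the two references of interest.

\begin{lemma}\label{lem:res}
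(i) If $\Gamma^\circ=\Gamma_\lambda(S)$ and $B=[S'\pm\lambda]$, then $r\le\|S'-S\|_F$.

(ii) If $\Gamma^\circ=S^*\in B$, then $|U(l,m)|$ is at most the smaller of $\zeta|\Omega^*(l,m)|$ and the length of $B(l,m)$.
\end{lemma}

By (i), the forcing term in Theorem~\ref{thm:cal} is at most the covariance error used in \cite{ys}. By (ii), noise outside the support of $\Omega^*$ contributes nothing to it once the box contains $S^*$. The same facts apply to the batch estimator.

\begin{corollary}\label{cor:batch}
Let $S\succeq0$, $S^*\succeq aI$ and $\lambda>0$. If $|S-S^*|_\infty\le\lambda\le a/(8d)$, then
\[
J(\Omega_\lambda(S),\Omega^*)\le72\,s\lambda^2/a^2.
\]
\end{corollary}

Taking $\lambda\asymp\sigma^2\sqrt{\log p/t}$, the ordinary graphical lasso therefore has loss $O(s\log p/t)$ with high probability once $t\gtrsim d^2\log p$, with constants depending only on $\sigma^2/a$.

\subsection{Convergence of the Covariance Intervals}

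The topology enters our bounds only through $\mathcal{O}$ and the delay $\tau=\lfloor D/W\rfloor$.

\begin{lemma}\label{lem:int}
(i) If $(l,m)\in\mathcal{O}$, then $B_{i,t}(l,m)=I_u(l,m)$ for some $u$ with $\max\{t-\tau,0\}\le u\le t$. Otherwise $B_{i,t}(l,m)=\mathbb{R}$.

(ii) For shrinking radii, there is an event $\mathcal{A}$ of probability at least $1-\delta$ on which the following holds for all $t,l,m$: the interval $I_t(l,m)$ contains $S^*(l,m)$, and its length is at most $6\sigma^2\epsilon_t$ whenever $\epsilon_t\le\frac12$. Almost surely, the same holds for all sufficiently large $t$.
\end{lemma}

Part (ii) is a standard confidence sequence in the sense of \cite{darling,howard}.

\subsection{Convergence of the Estimates}

We begin with the fixed-penalty problem of \cite[Cors.~1 and~2]{ys}.

\begin{theorem}\label{thm:fixed}
Let the network be jointly observable. Run the universal mode with fixed radii and any $\lambda\ge0$, $\zeta>0$ and $K,W\ge1$. Almost surely, every agent $i$ satisfies
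\[
\|\Gamma_{i,t}-\Gamma_\lambda(S_t)\|_F+\|\Omega_{i,t}-\Omega_\lambda(S_t)\|_F=O\Big(\frac{\log t}{t}\Big)
\]
and
\[
0<\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\;\|\Gamma_{i,t}-\Gamma_\lambda(S^*)\|_F<\infty.
\]
Both conclusions remain true, for every $W\ge1$, if $B_{i,t}=[S_{i,t}\pm\lambda]$ with $S_{i,t}$ computed by the averaging protocol of \cite{ys}.
\end{theorem}

Our main result concerns the true matrix $\Omega^*$.

\begin{theorem}\label{thm:main}
Let the network be edge observable, and use shrinking radii with any $K,W\ge1$. With probability at least $1-\delta$, the following bounds hold simultaneously for all agents $i$ and all indicated times.

(a) In the calibrated mode, if $aI\preceq S^*\preceq bI$ and $t\ge\max\{16\tau,1024\,\ell_t\}$, then
\[
\|\Omega_{i,t}-\Omega^*\|_F\le\frac{192\,\sigma^2}{a^2}\sqrt{\frac{s\ell_t}{t}}+\frac{2\sqrt p}{a}\exp\Big(-\frac{Kt}{\kappa}\Big).
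\]

(b) In the universal mode with any $\zeta>0$, define $\mu$ and $\kappa$ by \eqref{eq:mu} from the extreme eigenvalues of $S^*$. There is an absolute constant $C$ such that, if $t\ge C\big(\tau+\kappa+(\sigma^2d/\mu)^2\ell_t\big)$, then
\[
J(\bar\Omega_{i,t},\Omega^*)\le C\,\frac{(\sigma^2/\mu)^2s\ell_t+\kappa p}{t}.
\]
\end{theorem}

In (a), the first term dominates once $Kt\ge\kappa\log t$, and it does not depend on $b$, $K$, $W$ or the network. If edge observability fails, (a) holds with the additional term $2\kappa\|\Omega^*_{\mathcal{O}^c}\|_F$, where $\Omega^*_{\mathcal{O}^c}$ is the part of $\Omega^*$ outside $\mathcal{O}$. The agents also learn the graph itself.

\begin{corollary}\label{cor:edges}
In either case of Theorem~\ref{thm:main}, almost surely $\|\Omega_{i,t}-\Omega^*\|_F=O(\sqrt{\log\log t/t})$ for every $i$. Hence $\{(l,m):l\ne m,\ |\Omega_{i,t}(l,m)|>t^{-1/4}\}=\mathcal{E}$ for all sufficiently large $t$.
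\end{corollary}

\subsection{Optimality of the Rate}

Let $\mathcal{F}(p,d)$ consist of the matrices $\frac12I\preceq\Omega\preceq2I$ with at most $d$ nonzero entries per row. Lower bounds of the following type are known \cite{cai}. We include a short proof for this class and for both losses.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$, $2\le d\le\sqrt p$ and $t\ge d^2\log p$. For every estimator $\hat\Omega$ based on $X_1,\ldots,X_t$, there is $\Omega^*\in\mathcal{F}(p,d)$ such that
\[
\|\hat\Omega-\Omega^*\|_F^2\ge c\,\frac{pd\log p}{t}
\]
with probability at least $\frac12$. The same holds for $J(\hat\Omega,\Omega^*)$ if $\hat\Omega\succ0$.
\end{theorem}

On a jointly observable network, Theorem~\ref{thm:main} gives loss $O(pd\,\ell_t/t)$ uniformly over $\mathcal{F}(p,d)$, for fixed design parameters. Moreover, $\ell_t=O(\log p)$ for fixed $\delta$ and all $t\le\exp(p)$. In this range, no centralized estimator improves on $K=W=1$ by more than a constant factor. We do not claim that the factor $\log p$ is needed when $\mathcal{O}$ itself is sparse.

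\section{Examples}\label{sec:examples}

We examine the hypotheses through three analytical examples.

\emph{1) DGAMA can lose positive definiteness.} Place three agents on a path, let agent $j$ measure coordinate $j$, and take $W=1$. The middle agent sees everything, so the network is jointly observable. Under the protocol of \cite{ys}, agent 1 holds $S_t(1,1)$ exactly. Its entries $(1,3)$ and $(3,3)$ are the averages of its own and the middle agent's previous values.

Suppose that $X_1=M\mathbf{1}$ and $X_2=\cdots=X_t=0$. These two entries then equal $M^2c_t$, where $c_1=0$ and $c_{t+1}=(c_t+1/t)/2$. By induction, $c_t>1/t$ for $t\ge3$. With $y=(1,0,-1)^T$, every $\Gamma\in[S_{1,t}\pm\lambda]$ satisfies
\[
y^T\Gamma y\le M^2(1/t-c_t)+4\lambda<0
\]
for large $M$. The strict inequality persists for nearby data, and DGAMA's iterates lie in this box. Thus, for any $\lambda$, $K$, step sizes and starting time, the hypothesis of \cite[Thm.~1]{ys} fails with positive probability. Theorem~\ref{thm:fixed} applies to this network with probability one.

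\emph{2) Edge observability is much weaker than joint observability.} Let each agent measure its own single variable. Joint observability then forces $D\le2$. Edge observability allows any diameter, provided that conditionally dependent variables are at most two hops apart. This covers a nearest-neighbor Markov field on a sensor grid of any size.

\emph{3) The condition in Corollary~\ref{cor:batch} is sharp.} Let $q\ge5$ be prime and $p=q^2+q+1$. Let $A$ be the symmetric incidence matrix of the projective plane over $\mathbb{F}_q$, so that $A\mathbf{1}=(q+1)\mathbf{1}$ and $A^2=qI+\mathbf{1}\mathbf{1}^T$. With $L=(q+1)/\sqrt q$, set
\[
\Omega'=2I+A/\sqrt q,\qquad\Omega^*=\Omega'-(L/p)\mathbf{1}\mathbf{1}^T.
\]
Then $I\preceq\Omega^*\preceq3I$, $\Omega^*\mathbf{1}=2\cdot\mathbf{1}$ and $d=p$. Take $S=S^*$, $a=\frac13$ and $\lambda=2/p=6a/d$.

Since $\Omega'$ has at most $p(q+2)$ nonzero entries,
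\[
|\Omega^*|_1-|\Omega'|_1\ge L(p-2q-4)\ge Lp/2.
\]
The smooth part of \eqref{eq:gl} is minimized at $\Omega^*$, and its value at $\Omega'$ is larger by $L/2-\log(1+L/2)$. Hence the full objective at $\Omega'$ is smaller than at $\Omega^*$ by at least $L/2$. The minimizer $\hat\Omega$ must therefore satisfy $\lambda|\hat\Omega-\Omega^*|_1\ge L/2$, and so $\|\hat\Omega-\Omega^*\|_F\ge L/4$.

Write $J=J(\hat\Omega,\Omega^*)$. Applying \eqref{eq:scalar} below to the eigenvalues of $(S^*)^{1/2}\hat\Omega(S^*)^{1/2}$ gives $\|\hat\Omega-\Omega^*\|_F\le3(J+2\sqrt J)$. Thus $J\to\infty$ as $q\to\infty$, although $s\lambda^2/a^2=36$. Corollary~\ref{cor:batch} is therefore false at $\lambda=6a/d$, whatever constant replaces 72.

\section{Conclusion}

We gave a distributed online estimator of a sparse inverse covariance matrix that is well defined on every data sequence. It attains the centralized minimax rate with one communication round and one iteration per sample. We have not optimized the constants or tested the method numerically. Two questions remain open: whether Theorem~\ref{thm:main}(b) holds for the last iterate, and whether edge observability allows exact graph recovery from a number of samples polynomial in $d$ and $\log p$.

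\appendix

\subsection{Proofs of Theorems \ref{thm:cal} and \ref{thm:step}}

Both $\Gamma^\circ$ and $\zeta\Omega^\circ$ have spectra in $[\mu,\nu]$. Each eigenvalue of $Z^\circ$ has the form $z^\circ=\gamma-\zeta/\gamma$, with $\gamma$ an eigenvalue of $\Gamma^\circ$, and $f(z^\circ)=\gamma+\zeta/\gamma$. Hence
\begin{equation}\label{eq:z0}
|z^\circ|\le\nu-\mu,\qquad f(z^\circ)\ge|z^\circ|+2\mu.
\end{equation}
The map $\mathcal{P}_\rho$ is the Frobenius projection onto the convex set $\{Z:\|Z\|_2\le\rho\}$. This set contains $Z^\circ$ when $\rho\ge\nu-\mu$, so $\mathcal{P}_\rho$ does not increase the distance to $Z^\circ$.

Put $E=f(Z)-f(Z^\circ)$. By the definition of $U$,
\[
2\Pi_B(f(Z^\circ))-f(Z^\circ)=Z^\circ+2U.
\]
The map $2\Pi_B-\mathrm{id}$ acts entrywise and is 1-Lipschitz in each entry. Thus there is a symmetric matrix $\Theta$ with entries in $[-1,1]$ such that
\begin{equation}\label{eq:theta}
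e_+\le\|\Theta\odot E+2U\|_F\le\|E\|_F+2r,
\end{equation}
where $\odot$ is the entrywise product.

Let $(z_j,q_j)$ and $(z^\circ_k,q^\circ_k)$ be orthonormal eigenpairs of $Z$ and $Z^\circ$. Expanding in the basis $q_j(q_k^\circ)^T$ gives, for any function $g$,
\begin{equation}\label{eq:overlap}
\|g(Z)-g(Z^\circ)\|_F^2=\sum_{j,k}(q_j^Tq_k^\circ)^2\big(g(z_j)-g(z_k^\circ)\big)^2.
\end{equation}
Taking $g=f$ and $g=\mathrm{id}$, we see that $\|E\|_F\le\beta e$ whenever $|f(z_j)-f(z_k^\circ)|\le\beta|z_j-z_k^\circ|$ for all $j,k$.

\subsubsection*{Proof of Theorem \ref{thm:cal}}
All states, including $Z^\circ$, have spectra in $[a-b,b-a]$. The increasing function $(f(z)+z)/2$ maps this interval onto $[a,b]$, which proves the first claim. On this interval, $|f'|\le(b-a)/(b+a)=\beta$. Hence \eqref{eq:theta} gives $e_+\le\beta e+2r$ at every iteration. Unrolling this recursion gives \eqref{eq:form}.

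\subsubsection*{Proof of Theorem \ref{thm:step}}
Let $z$ and $z^\circ$ be distinct eigenvalues of $Z$ and $Z^\circ$. By \eqref{eq:z0} and $f(z)\ge|z|$,
\[
\frac{|f(z)-f(z^\circ)|}{|z-z^\circ|}=\frac{|z+z^\circ|}{f(z)+f(z^\circ)}\le1-\frac{2\mu}{|z|+|z^\circ|+2\mu}.
\]
Since $|z|+|z^\circ|\le\|Z\|_2+\nu-\mu$, this proves \eqref{eq:c1}. Inequality \eqref{eq:c2} follows from $\|Z\|_2\le\nu-\mu+e$.

For \eqref{eq:energy}, write $J=J(\Omega,\Omega^\circ)$. We have $E=(\Gamma-\Gamma^\circ)+\zeta(\Omega-\Omega^\circ)$, and comparison with \eqref{eq:e} gives $\|E\|_F^2=e^2-4\zeta J$. Put $\tilde U=\Theta\odot U$. Squaring the first inequality in \eqref{eq:theta} yields
\begin{equation}\label{eq:sq}
e_+^2\le e^2-4\zeta J+4\langle\tilde U,E\rangle+4r^2.
\end{equation}
Here $\|\tilde U\|_F\le r$ and, by symmetry, $\|\tilde U\|_2\le\|\tilde U\|_\infty\le\mu/4$.

Let $G=(\Gamma^\circ)^{1/2}$, and let $(x_j,y_j)$ be orthonormal eigenpairs of $G^{-1}\Gamma G^{-1}$. Then $J=\sum_jh_j$, where $h_j=x_j+x_j^{-1}-2$. Define $A=G\tilde UG$ and $A'=\zeta G^{-1}\tilde UG^{-1}$. Both have spectral norm at most $\nu\mu/4=\zeta/4$ and Frobenius norm at most $\nu r$. Moreover,
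\[
\langle\tilde U,E\rangle=\sum_j\Big[(x_j-1)\,y_j^TAy_j+(x_j^{-1}-1)\,y_j^TA'y_j\Big].
\]
The numbers $\alpha_j=\max\{|y_j^TAy_j|,|y_j^TA'y_j|\}$ satisfy $\alpha_j\le\zeta/4$ and $\sum_j\alpha_j^2\le2\nu^2r^2$. For $x>0$ and $h=x+x^{-1}-2$,
\begin{equation}\label{eq:scalar}
|x-1|+|x^{-1}-1|=\sqrt{h^2+4h}\le h+2\sqrt h.
\end{equation}
We use the uniform bound on $\alpha_j$ for the terms $h_j$, and Cauchy--Schwarz for the terms $\sqrt{h_j}$. This gives
\[
\langle\tilde U,E\rangle\le\frac\zeta4J+2\sqrt2\,\nu r\sqrt J\le\frac\zeta2J+\frac{8\nu^2r^2}{\zeta}.
\]
Since $\nu^2/\zeta=\kappa\ge1$, substitution in \eqref{eq:sq} proves \eqref{eq:energy}.

\subsection{Proofs of Lemma \ref{lem:res} and Corollary \ref{cor:batch}}

For (i), the residual in $[S\pm\lambda]$ is zero by \eqref{eq:fix}. Translating an interval by $h$ moves the projection of any point by at most $|h|$, so $|U(l,m)|\le|S'(l,m)-S(l,m)|$.

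For (ii), $U=\Pi_B(S^*+\zeta\Omega^*)-\Pi_B(S^*)$. Projection onto an interval is 1-Lipschitz and takes values in that interval, which gives the two bounds.

For Corollary~\ref{cor:batch}, take $\Gamma^\circ=S^*$, $b=\|S^*\|_2$, $\zeta=ab$, $\rho=\infty$ and $B=[S\pm\lambda]$. By (ii), $\|U\|_\infty\le2\lambda d\le a/4$ and $r^2\le4s\lambda^2$. The state of $\Gamma_\lambda(S)$ is a fixed point of \eqref{eq:pr}, so \eqref{eq:energy} gives $2abJ\le144(b/a)s\lambda^2$.

\subsection{Proof of Lemma \ref{lem:int}}

(i) All agents that observe a pair create the same record for it. After each round, an agent's stamp is the largest one previously held by itself or a neighbor. Times $t-\tau,\ldots,t$ contain $(\tau+1)W\ge D$ rounds, so every agent then holds a stamp of at least $t-\tau$. Records of unobservable pairs never change.

(ii) Let $\xi_1,\xi_2,\ldots$ be independent standard normal variables. For $|\theta|\le\frac14$, we have $\mathbb{E}\exp(\theta(\xi_1^2-1))\le\exp(2\theta^2)$. Doob's inequality with $\theta=\pm x/(4N)$ gives, for $0<x\le N$,
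\[
\mathbb{P}\Big(\max_{t\le N}\Big|\sum_{u\le t}(\xi_u^2-1)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{8N}\Big).
\]
For the block $2^{j-1}\le t<2^j$, take $N=2^j$ and $x^2=8N\log(4p^2j^2/\delta)$. Then $x\le t\epsilon_t$ throughout the block. If the block contains a time with $\epsilon_t\le\frac12$, then $x\le N$, and the probability above is at most $\delta/(2p^2j^2)$.

Let $\sigma_l^2=S^*(l,l)$, and let $y_l$ be the $l$-th coordinate of a sample divided by $\sigma_l$. Apply the bound to the standardized versions of the $p^2$ variables $y_l$ and $y_l\pm y_m$, $l<m$. The failure probabilities sum to less than $\delta$. Outside these failures, whenever $\epsilon_t\le\frac12$, each of the $p^2$ empirical second moments has relative error at most $\epsilon_t$.

Now $4y_ly_m=(y_l+y_m)^2-(y_l-y_m)^2$, and the variances of $y_l\pm y_m$ sum to 4. It follows that
\[
|S_t(l,m)-S^*(l,m)|\le\epsilon_t\sigma_l\sigma_m\le\Lambda_t(l,m)\le3\epsilon_t\sigma_l\sigma_m.
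\]
This proves the claim on $\mathcal{A}$. By the Borel--Cantelli lemma, almost surely only finitely many blocks fail.

\subsection{Proof of Theorem \ref{thm:fixed}}

We first record a fact about the recursion \eqref{eq:c2}. Let $\varphi(e)=e-2\mu e/(2\nu+e)$. Since $\mu\le\nu$, we have $0\le\varphi'\le1$ on $[0,\infty)$.

\begin{lemma}\label{lem:rec}
Let $g_j>0$ satisfy $g_j\to0$ and $g_{j+1}/g_j\to1$. If $e_j\ge0$ and $e_{j+1}\le\varphi(e_j)+O(g_j)$ for large $j$, then $e_j=O(g_j)$.
\end{lemma}
\begin{proof}
The additive term is eventually at most $\mu/2$. From then on, $e_j$ decreases by at least $\mu/2$ per step while $e_j>2\nu$. It cannot leave $[0,2\nu]$, because $\varphi(2\nu)=2\nu-\mu$ and $\varphi$ is nondecreasing. On that interval, $e_{j+1}\le(1-\frac1{2\kappa})e_j+O(g_j)$. Dividing by $g_{j+1}$ shows that $e_j/g_j$ is bounded.
\end{proof}

For $S\succ0$, let $Z(S)$ be the state of $\Gamma_\lambda(S)$. Given $S'\succ0$, apply \eqref{eq:c2} to the fixed point $Z(S')$, with reference $\Gamma_\lambda(S)$, box $[S'\pm\lambda]$ and $\rho=\infty$. This gives $(\mu-r)e\le2\nu r$. By Lemma~\ref{lem:res}(i),
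\begin{equation}\label{eq:lip}
\|Z(S')-Z(S)\|_F\le4\kappa\|S'-S\|_F
\end{equation}
whenever $\|S'-S\|_F\le\mu/2$.

Almost surely, $S_t\to S^*$ and $\|X_t\|^2=O(\log t)$. Hence $\|S_t-S_{t-1}\|_F=O(\log t/t)$. By \eqref{eq:lip} with $S=S^*$, we have $\Gamma_\lambda(S_t)\to\Gamma_\lambda(S^*)$. One pair $a,b$ therefore serves for all the references $\Gamma_\lambda(S_t)$ with $t$ large. A second use of \eqref{eq:lip} gives
\[
\|Z(S_t)-Z(S_{t-1})\|_F=O(\log t/t).
\]

By Lemma~\ref{lem:int}(i), for large $t$ we have $B_{i,t}=[S_{i,t}\pm\lambda]$ with
\begin{equation}\label{eq:lag}
\|S_{i,t}-S_t\|_F=O(\log t/t).
\end{equation}
So the residual of $\Gamma_\lambda(S_t)$ in $B_{i,t}$ is $O(\log t/t)$. Also, $\rho_t\ge\nu$ eventually. Number the iterations consecutively, and measure each iterate produced at time $t$ against $Z(S_t)$. Since $\varphi$ is 1-Lipschitz, the change of reference at each new time adds only $O(\log t/t)$ to \eqref{eq:c2}. Lemma~\ref{lem:rec} gives $\|Z_{i,t}-Z(S_t)\|_F=O(\log t/t)$, and \eqref{eq:e} proves the first claim.

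The diagonal of $\Omega_\lambda(S)$ is positive, so optimality gives $\Gamma_\lambda(S)(1,1)=S(1,1)+\lambda$. For large $t$, the distance $\|\Gamma_\lambda(S_t)-\Gamma_\lambda(S^*)\|_F$ thus lies between $|S_t(1,1)-S^*(1,1)|$ and $4\kappa\|S_t-S^*\|_F$. The second claim follows from the first and the law of the iterated logarithm.

The protocol was used only through \eqref{eq:lag}. Under the averaging protocol of \cite{ys}, fix $(l,m)$, and let $\varepsilon_t$ collect the errors $S_{i,t}(l,m)-S_t(l,m)$ of the agents that do not observe this pair. Then
\[
\varepsilon_t=P^W\varepsilon_{t-1}+O(\|S_t-S_{t-1}\|_F),
\]
where $P$ is the averaging matrix restricted to those agents. Each of them is connected to an observer, so the substochastic matrix $P$ has spectral radius below one. It is therefore a contraction in some norm, and \eqref{eq:lag} follows for every $W\ge1$.

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:edges}}

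Work on $\mathcal{A}$ with reference $S^*$, and write $e_u=\|Z_{i,u}-Z^\circ\|_F$. In both cases $t\ge\max\{16\tau,1024\,\ell_t\}$. In (b), this holds for large $C$ because $\sigma^2\ge\mu$.

At any time in $[t/8,t]$, each observable pair has a stamp $u\in[t/16,t]$, and $\epsilon_u\le16\sqrt{\ell_t/t}\le\frac12$. By Lemma~\ref{lem:int}, the agent's box contains $S^*$, and its intervals on $\mathcal{O}$ have length at most $\bar\Lambda=96\sigma^2\sqrt{\ell_t/t}$. By Lemma~\ref{lem:res}(ii) and edge observability, at all these times
\begin{equation}\label{eq:rbar}
r\le\bar r:=\bar\Lambda\sqrt s,\qquad\|U\|_\infty\le\bar\Lambda d.
\end{equation}

\subsubsection*{Part (a)}
Apply Theorem~\ref{thm:cal} with $t_0=\lfloor t/2\rfloor$. We have $e_{t_0}\le2b\sqrt p$, $\beta\le\exp(-2/\kappa)$ and $2/(1-\beta)=\kappa+1\le2\kappa$. Therefore
\[
e_t\le2b\sqrt p\,\exp(-Kt/\kappa)+2\kappa\bar r.
\]
By \eqref{eq:e}, $\|\Omega_{i,t}-\Omega^*\|_F\le e_t/(ab)$, which proves (a). Without edge observability, Lemma~\ref{lem:res}(ii) adds at most $ab\|\Omega^*_{\mathcal{O}^c}\|_F$ to $\bar r$. This gives the additional term stated after the theorem.

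\subsubsection*{Part (b)}
For large $C$, we have $t\ge8\kappa$ and $\bar\Lambda d\le\mu/4$. In particular, $\rho_u\ge\sqrt{\zeta\kappa}=\nu$ for $u\ge t/8$. All of Theorem~\ref{thm:step} thus applies at times in $[t/8,t]$.

We first bound the error at the start $t'$ of the averaging window. Up to time $t$, all states satisfy $\|Z\|_2\le\rho_t$, and $\mu\le\nu\le\rho_t$. The factor in \eqref{eq:c1} is therefore at most $1-\eta$, where
\[
\eta=\frac{2\mu}{3\rho_t}=\frac{2}{3\sqrt{\kappa t}}.
\]
Put $t_1=\lceil t/8\rceil$. Then $e_{t_1}\le2\rho_t\sqrt p$ and $t'-t_1\ge t/16$. Using $(1-\eta)^{t/16}\le16/(\eta t)$, we obtain
\[
e_{t'}\le\frac{32\rho_t\sqrt p}{\eta t}+\frac{2\bar r}{\eta}=48\sqrt{\zeta\kappa p}+3\sqrt{\kappa t}\,\bar r.
\]

Next, sum \eqref{eq:energy} over the $K(t-t')\ge t/2$ iterations at times $t'+1,\ldots,t$. The squared errors telescope. The function $J(\cdot,\Omega^*)$ is convex, because matrix inversion is operator convex. Since $\kappa/\zeta=\mu^{-2}$, it follows that
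\[
J(\bar\Omega_{i,t},\Omega^*)\le\frac{e_{t'}^2}{\zeta t}+\frac{18\bar r^2}{\mu^2}\le\frac{4608\,\kappa p}{t}+\frac{36\,\bar r^2}{\mu^2}.
\]
Substituting \eqref{eq:rbar} proves (b).

\subsubsection*{Proof of Corollary \ref{cor:edges}}
By Lemma~\ref{lem:res}(ii) and the almost sure part of Lemma~\ref{lem:int}, the residual of $S^*$ in $B_{i,t}$ is $O(\sqrt{\ell_t/t})$. In either mode, $\rho_t\ge\nu-\mu$ eventually. Now apply \eqref{eq:c2}, Lemma~\ref{lem:rec} and \eqref{eq:e}. The threshold $t^{-1/4}$ tends to zero more slowly than the error, which gives the claim about $\mathcal{E}$.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\Omega,\Omega'\succ0$ have orthonormal eigenpairs $(x_j,q_j)$ and $(x'_k,q'_k)$. Expanding the traces gives
\begin{equation}\label{eq:Jspec}
J(\Omega,\Omega')=\sum_{j,k}(q_j^Tq'_k)^2\,\frac{(x_j-x'_k)^2}{x_jx'_k}.
\end{equation}
In particular, $J(\Omega,\Omega')\le4\|\Omega-\Omega'\|_F^2$ on $\mathcal{F}(p,d)$.

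Put $k=d-1$, $m=\lfloor p/(2k)\rfloor$ and $M=k^2m$. For large $p_0$, we have $m\ge\sqrt p/4\ge6^4$ and $M\ge pd/8$. Consider the matrices $A$ formed by a $k\times k$ array of $m\times m$ permutation matrices. Each has $M$ ones, and there are $(m!)^{k^2}\ge(m/3)^M$ of them. At most $2^Mm^{M/2}$ of them share $M/2$ or more ones with a given $A$. Greedy selection thus gives a family of at least $(\sqrt m/6)^M\ge m^{M/4}$ matrices, any two of which share fewer than $M/2$ ones.

For $A$ in this family, set
\[
\Omega_A=I+\theta\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad\theta=\frac1{16}\sqrt{\frac{\log m}{t}},
\]
where the block matrix is padded with zeros to size $p$. Since $\theta\|A\|_2\le\theta k\le\frac1{16}$, we have $\Omega_A\in\mathcal{F}(p,d)$. Distinct members have squared Frobenius distance between $2M\theta^2$ and $4M\theta^2$. The Kullback--Leibler divergence between their $t$-sample laws is at most
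\[
tJ/2\le8tM\theta^2=(M\log m)/32.
\]
This is at most one eighth of the logarithm of the size of the family. By Fano's inequality, every test errs with probability at least $\frac12$ under some member. Applying this to the member nearest to $\hat\Omega$ gives $\|\hat\Omega-\Omega^*\|_F^2\ge M\theta^2/2$ with probability at least $\frac12$, which is the first claim.

For the loss $J$, let $\tilde\Omega$ be $\hat\Omega$ with its eigenvalues clipped to $[\frac12,2]$. Clipping does not increase any term of \eqref{eq:Jspec}, so
\[
J(\hat\Omega,\Omega^*)\ge J(\tilde\Omega,\Omega^*)\ge\tfrac14\|\tilde\Omega-\Omega^*\|_F^2.
\]
The first claim, applied to $\tilde\Omega$, completes the proof.

\end{document}
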